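\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE Fast Optimal Estimation over Symmetric Norm Balls\\[4pt]
under Every Unimodal Noise Distribution}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a fast estimator of a signal that lies in the unit ball of a symmetric norm and is observed in independent noise. The estimator is told nothing about the noise. Yet if each noise coordinate is unimodal with mode or median zero, it attains, up to universal constants, the minimax risk of a statistician who knows all $n$ noise distributions. These distributions may differ from one another and need not have any moments. The error may be measured in any prescribed symmetric norm, and the guarantee holds for all moments and all confidence levels at once. For sub-Gaussian noise and Euclidean loss, the same estimator removes both the logarithmic factor and the knowledge of the noise level from a recent theorem of Neykov.
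\end{abstract}

\tableofcontents

\section{Introduction}

We study the sequence model
\begin{align*}
    Y=\mu+\xi ,
\end{align*}
in which the noise $\xi\in\RR^n$ has independent coordinates and $\mu$ belongs to the unit ball $K$ of a symmetric norm $\|\cdot\|_K$, that is, a norm unchanged by permutations and sign changes of the coordinates. The error is measured in a second symmetric norm $\|\cdot\|$. Both norms are given by evaluation oracles. For a nondecreasing function $\ell:[0,\infty)\to[0,\infty)$, our benchmark is
\begin{align}\label{benchmark}
    \cR_\ell(\xi):=\inf_{\tilde\mu}\ \sup_{\mu\in K}\ \EE\,\ell\big(\|\tilde\mu(\mu+\xi)-\mu\|\big).
\end{align}
The infimum is over all measurable estimators. In particular they may use the exact distribution of $\xi$ and unlimited computation.

The best understood case is that of $N(0,\sigma^2I)$ noise and squared Euclidean loss. By the main theorem of \cite{neykov23}, which holds for every bounded closed convex set, \eqref{benchmark} is then of order $\eta^{*2}\wedge d^2$. Here $d$ is the Euclidean diameter of $K$ and
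\begin{align}\label{critical}
    \eta^*=\sup\{\eta>0:\ \eta^2/\sigma^2\le\log M^{\operatorname{loc}}(\eta)\},
\end{align}
where $M^{\operatorname{loc}}(\eta)$ is the largest size of an $\eta/c$-packing of the intersection of $K$ with a Euclidean ball of radius $\eta$ centered in $K$, and $c$ is a large absolute constant. For $\ell_p$ balls, thresholding and model selection are known to be optimal \cite{DJ94,BM01,ABDJ06}. For a general symmetric norm ball, Neykov \cite[Theorem 2.8]{neykov26} recently constructed a polynomial-time penalized sparse projection estimator $\tilde\mu$ with
\begin{align}\label{old}
    \sup_{\mu\in K}\EE\|\tilde\mu-\mu\|_2^2\lesssim\eta^{*2}\log(2n)\wedge d^2\wedge n\sigma^2
\end{align}
for noise that is sub-Gaussian with known parameter $\sigma$, and asked whether the knowledge of $\sigma$ can be avoided. The sequel \cite{neykov26b} concerns high-dimensional regression. Note that \eqref{old} compares the estimator with the Gaussian minimax risk, which can be far larger than the minimax risk for the noise actually present.

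Work on other noise distributions has mostly treated special constraints, or the worst case over a class of distributions. Thresholding under non-Gaussian noise is analyzed in \cite{AH03,AH05}, and sparse estimation under heteroscedastic Gaussian noise in \cite{CR13}. Closest to our question is \cite{CCNT21}, which finds optimal rates for sparse vectors under i.i.d.\ noise of unknown law and level. There the law belongs to a class with a given tail index, the estimator is tuned to that index, and optimality refers to the worst law in the class. Star-shaped constraints under a second moment assumption are treated in \cite{PPN26}. Optimality for each individual noise law has been studied for the different problem of estimating one location parameter from repeated observations. In that problem adaptation is free over symmetric log-concave laws \cite{WG26}, but it fails over symmetric unimodal laws \cite{CV25}.

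In this paper we show that, over symmetric norm balls, adaptation to \emph{all} unimodal laws is free up to constants. We construct one estimator $\widehat\mu$, depending only on $Y$ and the two norms, such that
\begin{align}\label{new}
    \sup_{\mu\in K}\EE\,\ell\big(\|\widehat\mu-\mu\|/C\big)\le C\,\cR_\ell(\xi)
\end{align}
for every nondecreasing $\ell$, whenever each $\xi_i$ is unimodal with mode or median zero. The constant $C$ is universal. Gaussian, uniform, Laplace and Cauchy coordinates, skewed ones, and noiseless ones may all occur together, at arbitrary unknown scales. Under sub-Gaussian noise, unimodal or not, the same estimator satisfies \eqref{old} without the factor $\log(2n)$. For any fixed $\varepsilon>0$, a version with $C=C(\varepsilon)$ takes $O(n^{1+\varepsilon})$ arithmetic operations and $O(n^\varepsilon)$ oracle calls. A new estimator is needed for \eqref{new}: the sparse projections of \cite{neykov26} can miss the benchmark by a factor of order $n$, however the sparsity is selected (Remark \ref{rem:gap}).

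The quantity behind both the estimator and its analysis is
\begin{align}\label{W}
    W_\lambda(x):=\max\{\|x_S\|:\ S\subseteq[n],\ x_S\in\lambda K\},\qquad \lambda>0,
\end{align}
where $x_S$ is $x$ with the coordinates outside $S$ set to zero. It is the size of the largest part of $x$ that could pass for a signal. In idealized form, our estimator keeps a part of $Y$ that could be a signal, chosen so that the discarded part contains as little as possible that could be one:
\begin{align*}
    \widehat\mu=Y_{\widehat S},\qquad \widehat S\in\argmin_{S:\,Y_S\in3K}W_3(Y_{S^c}).
\end{align*}
The estimator we analyze is a discretization of this rule, in which observations of similar magnitude are kept or discarded together. Its error is at most a constant times $\||\mu|\wedge|\xi|\|+W_C(\xi)$ for every realization of the noise. The first term is the signal that the noise masks, and the second is the noise that imitates a signal. Most of the work goes into showing that, under unimodal noise, no estimator can avoid either term at any confidence level.

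Several of our tools are borrowed. Rounding a vector to geometric levels, and reducing a symmetric norm to polynomially many level vectors, are ideas from \cite{BBCKY17,ANNRW17}. Reducing denoising to a deterministic recovery problem follows \cite{donoho95}, and the selection rule is in the spirit of minimum distance estimation \cite{DL88}. Lemma \ref{lem:thin} is a variant of a classical tail domination principle \cite[Chapter 3]{KW92}.

Section \ref{sec:main} defines the estimator and proves the main result. Section \ref{sec:general} extends it to noise that is not unimodal, and Section \ref{sec:discussion} closes with a discussion.

\section{Estimator and Main Result}\label{sec:main}

We first fix terminology and record two elementary lemmas.

\subsection{Notation and Definitions}

We write $[n]=\{1,\ldots,n\}$, and $B_p$ for the unit ball of $\ell_p$. Absolute values, minima and inequalities between vectors are coordinatewise. The symbols $\lesssim$ and $\asymp$ hide universal constants. Rescaling the data and the loss, we assume throughout that
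\begin{align*}
    \|e_1\|_K=\|e_1\|=1 .
\end{align*}
Every symmetric norm is monotone: $|x|\le|y|$ implies $\|x\|\le\|y\|$. Hence both of our norms lie between $\|\cdot\|_\infty$ and $\|\cdot\|_1$.

\begin{definition}[Unimodality]
A real random variable is \emph{unimodal about zero} if its law is $\alpha\delta_0+f(x)\,dx$, where $\alpha\in[0,1]$ and $f$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. A variable $X$ is unimodal with mode $c$ if $X-c$ is unimodal about zero.
\end{definition}

\begin{definition}[Profiles]
Fix an integer $b\ge2$. A \emph{profile} is a sequence $k=(k_j)_{j\ge1}$ of nonnegative integers with sum at most $n$. Let $v(k)\in\RR^n$ be the nonincreasing vector that has $k_j$ entries equal to $b^{-j}$ for each $j$, and all other entries zero. A profile is \emph{lacunary} if its nonzero terms belong to $\{1,b,b^2,\ldots\}$ and strictly increase with $j$.
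\end{definition}

The next two lemmas are proved in the appendix.

\begin{lemma}[Profiles]\label{lem:profile}
Let $\|\cdot\|_\circ$ be a symmetric norm with $\|e_1\|_\circ=1$.
\begin{enumerate}
\item[(i)] If profiles $k,k'$ satisfy $k_j\le Mk'_j+h_j$ for a positive integer $M$ and reals $h_j\ge0$, then $\|v(k)\|_\circ\le M\|v(k')\|_\circ+\sum_jh_jb^{-j}$.
\item[(ii)] For every profile $k$ there is a lacunary $k'\le k$ with $\|v(k)\|_\circ\le2b\|v(k')\|_\circ$.
\item[(iii)] With $J=\lceil\log_bn\rceil$, at most $2^{2J+1}$ lacunary profiles are supported on $[J]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Thinning]\label{lem:thin}
Let each of $X,Z\in\RR^n$ have independent coordinates, let $M$ be a positive integer, and let $r,\lambda>0$.
\begin{enumerate}
\item[(i)] If $\PP(|X_i|>h)\le M\PP(|Z_i|>h)$ for all $i$ and all $h>0$, then $\PP(\|X\|>Mr)\le M\PP(\|Z\|>r)$.
\item[(ii)] If $\PP(X_i\in F)\le M\PP(Z_i\in F)$ for all $i$ and all Borel sets $F\not\ni0$, then $\PP(W_\lambda(X)>Mr)\le M\PP(W_\lambda(Z)>r)$.
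\end{enumerate}
\end{lemma}

\subsection{Estimator and Main Result}

The base $b$ only trades running time against constants, and the reader may take $b=2$. Let $J=\lceil\log_bn\rceil$ and sort the observations into the bins
\begin{align*}
    A_j=\{i:3b^{-j}<|Y_i|\le3b^{1-j}\}\quad(j\in[J]),\qquad A_\infty=\{i:|Y_i|\le3b^{-J}\}.
\end{align*}
Observations with $|Y_i|>3$ belong to no bin. For $H\subseteq[J]$, let $N_H$ be the profile whose $j$-th term is $|A_j|$ if $j\in H$ and zero otherwise. Call $H$ \emph{admissible} if $\|v(N_H)\|_K\le2$; the empty set is admissible. Put
\begin{align*}
    D(H)=\max\big\{\|v(k)\|:\ k\text{ lacunary},\ k\le N_{[J]\setminus H},\ v(k)\in K\big\}.
\end{align*}
Breaking ties by any fixed rule, we define
\begin{align}\label{estimator}
    \widehat H\in\argmin_{H\text{ admissible}}D(H),\qquad
    \widehat S=A_\infty\cup\bigcup_{j\in\widehat H}A_j,\qquad
    \widehat\mu=Y_{\widehat S}.
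\end{align}

Exhaustive search computes \eqref{estimator} quickly. Let $\gamma=1/\log_2b\le1$. There are $2^J\le2n^\gamma$ sets $H$ and, by Lemma \ref{lem:profile}(iii), at most $8n^{2\gamma}$ relevant lacunary profiles. We evaluate the norms of each corresponding vector once, and then compare every $H$ with every profile. This takes
\begin{align*}
    O(n^{2\gamma})\text{ oracle calls}\qquad\text{and}\qquad O(n^{1+2\gamma}\log(2n))\text{ arithmetic operations}.
\end{align*}
Choosing $b$ with $2\gamma<\varepsilon$ gives the cost announced in the introduction.

The analysis starts from an inequality that involves no probability.

\begin{lemma}[Deterministic bound]\label{lem:det}
For every $\mu\in K$ and every $\xi\in\RR^n$,
\begin{align*}
    \|\widehat\mu-\mu\|\le2\big\||\mu|\wedge|\xi|\big\|+7b^2\,W_{15b}(\xi).
\end{align*}
\end{lemma}

\begin{proof}
For $T\subseteq\bigcup_{j\in[J]}A_j$ let $k(T)$ be the profile $(|T\cap A_j|)_{j\in[J]}$. For either of our two norms,
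\begin{align}\label{rounding}
    3\|v(k(T))\|_\circ\le\|Y_T\|_\circ\le3b\|v(k(T))\|_\circ .
\end{align}
Let $G=\{i:|\xi_i|\le2|\mu_i|\}$. Then
\begin{align}\label{goodbad}
    |Y_i|\le3|\mu_i|\le3\quad(i\in G),\qquad \tfrac12|\xi_i|\le|Y_i|\le\tfrac32|\xi_i|\quad(i\notin G).
\end{align}
Thus every index of $G$ lies in a bin, and $g:=k(G\setminus A_\infty)$ satisfies $\|v(g)\|_K\le\|Y_G\|_K/3\le1$. Let $H^*=\{j\in[J]:|A_j|\le2g_j\}$. Since $N_{H^*}\le2g$, Lemma \ref{lem:profile}(i) shows that $H^*$ is admissible.

Let $k$ attain $D(H^*)$. For $j\in[J]\setminus H^*$, more than half of $A_j$ lies outside $G$. So there is $T\subseteq G^c$ with $k(T)_j=\lceil k_j/2\rceil\le k_j$ for all $j$. By \eqref{rounding} and \eqref{goodbad},
\begin{align*}
    \|\xi_T\|_K\le2\|Y_T\|_K\le6b,\qquad
    \|v(k)\|\le2\|v(k(T))\|\le\tfrac23\|Y_T\|\le\|\xi_T\|.
\end{align*}
Therefore
\begin{align}\label{Dbound}
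    D(\widehat H)\le D(H^*)\le W_{6b}(\xi).
\end{align}

The error in coordinate $i$ is $|\xi_i|$ if $i\in\widehat S$ and $|\mu_i|$ otherwise. Write $w=|\mu|\wedge|\xi|$. On $\widehat S\cap G$ we have $|\xi_i|\le2w_i$, and on $G^c$ we have $|\mu_i|=w_i$. Moreover $|\mu_i|\le|Y_i|+w_i$ for every $i$. Hence
\begin{align*}
    \|\widehat\mu-\mu\|\le2\|w\|+\|\xi_{\widehat S\setminus G}\|+\|Y_{G\setminus\widehat S}\|.
\end{align*}
Admissibility of $\widehat H$ gives $\|Y_{\widehat S}\|_K\le6b+3nb^{-J}\le6b+3$. By \eqref{goodbad}, $\|\xi_{\widehat S\setminus G}\|_K\le12b+6\le15b$, so the second term is at most $W_{15b}(\xi)$. The profile $k(G\setminus\widehat S)$ is bounded both by $g$ and by $N_{[J]\setminus\widehat H}$. The lacunary profile that Lemma \ref{lem:profile}(ii) assigns to it is therefore feasible in the definition of $D(\widehat H)$. By \eqref{rounding} and \eqref{Dbound}, the third term is at most $3b\cdot2b\,D(\widehat H)\le6b^2W_{15b}(\xi)$.
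\end{proof}

We can now state the main result.

\begin{theorem}[$\widehat\mu$ is Optimal for Each Noise Distribution]\label{thm:main}
There is a constant $C\ge1$, depending only on $b$, for which the following holds for all $n$, all pairs of symmetric norms, all nondecreasing $\ell:[0,\infty)\to[0,\infty)$, and all $\xi$ with independent coordinates.
\begin{enumerate}
\item[(a)] If each $\xi_i$ is unimodal and has zero as a mode or as a median, then
\begin{align*}
    \sup_{\mu\in K}\EE\,\ell\big(\|\widehat\mu-\mu\|/C\big)\le C\,\cR_\ell(\xi).
\end{align*}
\item[(b)] If $\EE e^{t\xi_i}\le e^{t^2\sigma^2/2}$ for all $i$ and $t\in\RR$, where $\sigma>0$, then the same bound holds with $\cR_\ell(\zeta)$, $\zeta\sim N(0,\sigma^2I)$, on the right. In particular, when $\|\cdot\|=\|\cdot\|_2$,
\begin{align*}
    \sup_{\mu\in K}\EE\|\widehat\mu-\mu\|_2^2\le C\,(\eta^{*2}\wedge d^2\wedge n\sigma^2).
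\end{align*}
\end{enumerate}
\end{theorem}

The choice $\ell(x)=x^q$ in (a) shows that the worst-case $L_q$ norm of the error is within a factor $C^2$ of optimal for all $q\ge1$ at once. The choice $\ell(x)=\mathbf 1\{x>r\}$ shows that if some estimator has error at most $r$ with probability $1-\delta$ throughout $K$, then $\widehat\mu$ has error at most $Cr$ with probability at least $1-C\delta$. The estimator knows none of $q$, $r$ and $\delta$.

\subsection{Lower Bounds}\label{sec:lower}

In this subsection $\zeta$ has independent coordinates that are unimodal about zero. Let $P_i$ be the law of $\zeta_i$ and $f_i$ its density away from zero. Let $a_i$ be the largest median of $|\zeta_i|$, so that
\begin{align*}
    a_i=\max\{x\ge0:\PP(|\zeta_i|\ge x)\ge1/2\},\qquad \PP(|\zeta_i|\le a_i)\ge1/2 .
\end{align*}

\begin{definition}[Unavoidable errors]
A nonnegative random variable or number $X$ is \emph{$C$-unavoidable} if there is a probability measure $\Pi$ on $K$ such that, with $\theta\sim\Pi$ independent of $\zeta$,
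\begin{align}\label{unavoidable}
    \PP(X>Cr)\le C\,\PP\big(\|\tilde\mu(\theta+\zeta)-\theta\|>r\big)
\end{align}
for all estimators $\tilde\mu$ and all $r>0$. We say \emph{unavoidable} when $C$ is a universal constant.
\end{definition}

It matters that $\Pi$ does not depend on $r$, because we will integrate \eqref{unavoidable}. Averaging two priors shows that the sum of two $C$-unavoidable variables is $2C$-unavoidable. Also, if $X$ is $C$-unavoidable and $\PP(X'>Mr)\le M\PP(X>r)$ for all $r>0$, then $X'$ is $MC$-unavoidable. We use these two rules without further comment. Finally, if $(\theta,Y)$ and $(\theta',Y)$ have the same law, the triangle inequality gives
\begin{align}\label{exchange}
    \PP(\|\theta-\theta'\|>2r)\le2\,\PP(\|\tilde\mu(Y)-\theta\|>r).
\end{align}

\begin{lemma}[Masking]\label{lem:mask}
For each $u\in K$ the variable $\||u|\wedge|\zeta|\|$ is unavoidable. So is the number
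\begin{align*}
    \rho_1:=\max\{\|u\|:\ u\in K,\ |u_i|\le a_i\text{ for all }i\}.
\end{align*}
\end{lemma}

\begin{proof}
We may assume $u\ge0$. Let the $\theta_i$ be independent and uniform on $[-u_i,u_i]$, so that $\theta\in K$, and let $Y=\theta+\zeta$. Draw $\theta_i'$ from the posterior of $\theta_i$ given $Y_i$, using fresh independent randomness for each $i$. Then \eqref{exchange} applies, and $\theta-\theta'$ has independent coordinates.

Fix $i$ and $0<h<u_i$. Let $\psi(x)$ be the probability that $|\theta_i'-x|>h/3$ when $Y_i=x+\zeta_i$. No point is within $h/3$ of both $x$ and $x+h$, so
\begin{align*}
    \psi(x)+\psi(x+h)\ge\int f_i(y)\wedge f_i(y-h)\,dy\ge\PP(|\zeta_i|>h).
\end{align*}
The last step holds because the minimum equals $f_i(y)$ for $y>h$ and $f_i(y-h)$ for $y<0$. Consequently
\begin{align*}
    \PP(3|\theta_i-\theta_i'|>h)=\frac1{2u_i}\int_{-u_i}^{u_i}\psi
    \ge\frac1{4u_i}\int_{-u_i}^{u_i-h}\big(\psi(x)+\psi(x+h)\big)\,dx\ge\frac14\PP(|\zeta_i|>h).
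\end{align*}
Thus $\PP(u_i\wedge|\zeta_i|>h)\le4\PP(3|\theta_i-\theta_i'|>h)$ for every $h>0$, the left side being zero when $h\ge u_i$. Lemma \ref{lem:thin}(i) and \eqref{exchange} give
\begin{align*}
    \PP\big(\|u\wedge|\zeta|\|>24r\big)\le4\PP(\|\theta-\theta'\|>2r)\le8\PP(\|\tilde\mu(Y)-\theta\|>r).
\end{align*}
For the second claim let $u\ge0$ attain $\rho_1$. Each $u_i\wedge|\zeta_i|$ equals $u_i$ with probability at least $1/2$. So Lemma \ref{lem:thin}(i) applies with $X=u$, $Z=u\wedge|\zeta|$ and $M=2$.
\end{proof}

The next lemma is the core of the paper.

\begin{lemma}[Imitation]\label{lem:imitate}
For every $\lambda>0$, the variable $W_\lambda(\zeta)$ is $C_\lambda$-unavoidable, where $C_\lambda$ depends only on $\lambda$.
\end{lemma}

\begin{proof}
Let $M=\lceil64\lambda\rceil$. Away from zero, $\zeta_i/M$ has density $Mf_i(Mx)\le Mf_i(x)$. Also $W_\lambda(\zeta)\le MW_{1/64}(\zeta/M)$. Lemma \ref{lem:thin}(ii) gives
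\begin{align}\label{scaling}
    \PP(W_\lambda(\zeta)>M^2r)\le M\,\PP(W_{1/64}(\zeta)>r),
\end{align}
so it is enough to treat $\lambda=1/64$. In this proof profiles are taken in base $2$, and $t_j=2^{-j}$. Steps 2 and 3 deal with the typical number of noise coordinates of each magnitude. Step 4 deals with unusually large numbers.

\medskip\noindent\textbf{Step 1: signals that resemble noise.}
The sets $I_j=\{y:t_j<|y|\le2t_j\}$, $j\ge7$, partition $\{0<|y|\le1/64\}$. Call a pair $(i,j)$ \emph{quiet} if $j\ge7$ and $a_i\le t_j/4$. Put
\begin{align*}
    p_{ij}=\frac{t_j}{2}\max\{f_i(t_j),f_i(-t_j)\}\ \text{ if $(i,j)$ is quiet},\qquad p_{ij}=0\ \text{ otherwise},\qquad m_j=\sum_{i=1}^np_{ij}.
\end{align*}
Let $E_{ij}$ be $(t_j/2,t_j]$ if $f_i(t_j)\ge f_i(-t_j)$, and $[-t_j,-t_j/2)$ otherwise. By unimodality $f_i\ge2p_{ij}/t_j$ on $E_{ij}$. For fixed $i$ these intervals are disjoint, so as measures
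\begin{align}\label{below}
    P_i\ge\sum_jp_{ij}\Unif(E_{ij}),\qquad\text{and in particular}\qquad\sum_jp_{ij}\le1 .
\end{align}
Let $\nu_j$ be the uniform law on $\{x:t_j/4\le|x|\le9t_j/4\}$, whose density is $1/(4t_j)$. Observe that
\begin{align}\label{support}
    t_j/2\le|y|\le2t_j\ \text{ and }\ |z|\le t_j/4\quad\Longrightarrow\quad y-z\in\operatorname{supp}\nu_j .
\end{align}
If $(i,j)$ is quiet then $\PP(|\zeta_i|\le t_j/4)\ge1/2$, so $\nu_j*P_i$ has density at least $1/(8t_j)$ on $I_j$. On the same set $f_i\le2p_{ij}/t_j$. Hence for quiet pairs
\begin{align}\label{above}
    P_i(\,\cdot\cap I_j)\le16p_{ij}\,(\nu_j*P_i).
\end{align}

\medskip\noindent\textbf{Step 2: a coupling.}
Let $k_j\in[0,m_j]$ be real numbers, finitely many of them nonzero. Set $x_{ij}=k_jp_{ij}/(2m_j)\le p_{ij}/2$, with $0/0=0$. Draw independently
\begin{align*}
    \theta_i\sim\Big(1-\sum_jx_{ij}\Big)\delta_0+\sum_jx_{ij}\nu_j ,
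\end{align*}
and let $Y=\theta+\zeta$. The number $L_j'$ of coordinates drawn from $\nu_j$ is a sum of independent Bernoulli variables, and
\begin{align}\label{planted}
    \EE L_j'=k_j/2,\qquad\|\theta\|_K\le\tfrac94\|v(L')\|_K .
\end{align}

For a quiet pair let $y_{ij}\sim\Unif(E_{ij})$, and independently let $z_{ij}$ have the law of $\zeta_i$ given $|\zeta_i|\le t_j/4$. Let $Q_{ij}^0$ be the law of $(0,y_{ij})$ and $Q_{ij}^1$ the law of $(y_{ij}-z_{ij},y_{ij})$. We claim that the law $Q_i$ of $(\theta_i,Y_i)$ satisfies
\begin{align}\label{minorize}
    Q_i\ge\sum_j\frac{x_{ij}}{16}\,(Q_{ij}^0+Q_{ij}^1).
\end{align}
The component $\delta_0$ of the prior has weight at least $1/2$, so by \eqref{below} it contributes at least $\sum_jx_{ij}Q_{ij}^0$ to $Q_i$. Under the component $\nu_j$, \eqref{support} shows that the law of $(Y_i,\zeta_i)$ restricted to $E_{ij}\times[-t_j/4,t_j/4]$ is the product measure $(4t_j)^{-1}dy\,P_i(dz)$. This restriction has mass at least $\frac18\cdot\frac12$. So that component contributes at least $x_{ij}Q_{ij}^1/16$, which proves \eqref{minorize}.

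Now generate triples $(\theta_i,\theta_i',Y_i)$ independently over $i$, as follows. For each $j$, take each of the triples
\begin{align*}
    (0,\ y_{ij}-z_{ij},\ y_{ij})\qquad\text{and}\qquad(y_{ij}-z_{ij},\ 0,\ y_{ij})
\end{align*}
with probability $x_{ij}/16$, and call either outcome a \emph{swap at level $j$}. With the remaining probability, draw $(\theta_i,Y_i)$ from the normalized difference of the two sides of \eqref{minorize} and set $\theta_i'=\theta_i$. Both $(\theta,Y)$ and $(\theta',Y)$ then have law $\bigotimes_iQ_i$. The number $L_j$ of swaps at level $j$ is a sum of independent Bernoulli variables, and by \eqref{support}
\begin{align}\label{swaps}
    \EE L_j=k_j/16,\qquad\|\theta-\theta'\|\ge\tfrac14\|v(L)\|.
\end{align}

Suppose that for some number $\rho$ we have
\begin{align}\label{criterion}
    \PP(\|\theta-\theta'\|\ge\rho)\ge\frac1{136}\qquad\text{and}\qquad\PP(\theta\notin K)\le\frac1{600}.
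\end{align}
By \eqref{exchange}, for $r<\rho/2$ the event $\{\|\tilde\mu(Y)-\theta\|>r,\ \theta\in K\}$ has probability at least $\frac1{272}-\frac1{600}>\frac1{600}$. Taking for $\Pi$ the law of $\theta$ given $\theta\in K$, we conclude that $\rho$ is unavoidable.

\medskip\noindent\textbf{Step 3: two unavoidable numbers.}
Define
\begin{align*}
    \rho_2&=\max\{\|v(k)\|:\ k\text{ a profile},\ k_j\le m_j\text{ for all }j,\ \|v(k)\|_K\le1/64\},\\
    j_0&=\min\Big\{j:\ \sum_{l\le j}m_l\ge1\Big\}.
\end{align*}
The maximum is over a finite set, because $\sum_jm_j\le n$. If no such $j$ exists, put $j_0=\infty$ and $t_{j_0}=0$. We show that $\rho_2$ and $t_{j_0}$ are unavoidable. In each case we may assume that the number is positive.

For $\rho_2$, Lemma \ref{lem:profile}(ii) gives a feasible lacunary $k$ with $\|v(k)\|\ge\rho_2/4$. Apply Step 2 to it. The nonzero $k_j$ are distinct powers of two, so Chebyshev's inequality yields
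\begin{align*}
    \PP(L_j'>25k_j\text{ for some }j)\le\sum_{j:k_j>0}\frac{k_j/2}{(24.5\,k_j)^2}\le\frac1{24.5^2}<\frac1{600}.
\end{align*}
Off this event, \eqref{planted} and Lemma \ref{lem:profile}(i) give $\|\theta\|_K\le\frac94\cdot\frac{25}{64}<1$. Next, for $k_j\ge1$, the Paley--Zygmund inequality and the bound $\EE L_j^2\le\EE L_j+(\EE L_j)^2$ give
\begin{align*}
    \PP(L_j>k_j/32)\ge\frac14\cdot\frac{\EE L_j}{1+\EE L_j}\ge\frac1{68}.
\end{align*}
Obtain $\bar v$ from $v(k)$ by setting to zero the entries equal to $t_j$, for each $j$ with $L_j\le k_j/32$. Then $\EE\bar v\ge v(k)/68$, so $\EE\|\bar v\|\ge\|v(k)\|/68$ by Jensen's inequality. Since $\|\bar v\|\le\|v(k)\|$, it follows that $\|\bar v\|\ge\|v(k)\|/136$ with probability at least $1/136$. Finally $\|\bar v\|\le32\|v(L)\|\le128\|\theta-\theta'\|$, by Lemma \ref{lem:profile}(i) and \eqref{swaps}. So \eqref{criterion} holds with $\rho=\rho_2/(4\cdot128\cdot136)$.

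For $t_{j_0}$, apply Step 2 with $k_j=m_j/\sum_{l\le j_0}m_l$ for $j\le j_0$, and $k_j=0$ otherwise. The totals $\sum_jL_j'$ and $\sum_jL_j$ are sums of independent Bernoulli variables, one for each coordinate, with means $1/2$ and $1/16$. By Chebyshev's inequality the first exceeds $25$ with probability less than $1/600$, and otherwise $\|\theta\|_K\le25\cdot\frac94t_7<1$. The second is positive with probability at least $1-e^{-1/16}>1/136$, and then $\|\theta-\theta'\|\ge t_{j_0}/4$. So \eqref{criterion} holds with $\rho=t_{j_0}/4$.

\medskip\noindent\textbf{Step 4: rare patterns.}
Put $\tau_j=0$ for $j<j_0$ and $\tau_j=100m_j+j-j_0$ for $j\ge j_0$. A \emph{pattern} $\pi$ consists of a set $T\subseteq[n]$, possibly empty, and a level $\pi(i)$ for each $i\in T$, subject to two conditions. First, every pair $(i,\pi(i))$ is quiet. Second, the profile $s^\pi_j=|\{i\in T:\pi(i)=j\}|$ satisfies
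\begin{align*}
    \|v(s^\pi)\|_K\le1/64,\qquad s_j^\pi=0\ \text{ or }\ s_j^\pi>\tau_j\quad\text{for each }j.
\end{align*}
There are countably many patterns. Define
\begin{align*}
    F_\pi=\{y\in\RR^n:y_i\in I_{\pi(i)}\text{ for all }i\in T\},\qquad
    w_\pi=\prod_{i\in T}16p_{i\pi(i)},\qquad
    V=\max_{\pi:\,\zeta\in F_\pi}\|v(s^\pi)\|.
\end{align*}
We show that $V$ is unavoidable.

The key point is that the total weight $\Lambda=\sum_\pi w_\pi$ is bounded. For $j\ge j_0$ and an integer $s>\tau_j$, we have $(16m_j)^s/s!\le(16em_j/s)^s\le2^{-s}$ and $s\ge j-j_0+1$. Dropping the norm constraint, and the requirement that different levels use different coordinates, we get
\begin{align*}
    1\le\Lambda\le\prod_j\Big(1+\sum_{s>\tau_j}\frac{(16m_j)^s}{s!}\Big)
    \le\prod_{j<j_0}e^{16m_j}\prod_{h\ge0}(1+2^{-h})\le e^{18}.
\end{align*}

Let $\Pi_\pi$ be the product prior with $\theta_i\sim\nu_{\pi(i)}$ for $i\in T$ and $\theta_i=0$ otherwise. Under it, $\|\theta\|_K\le\frac94\cdot\frac1{64}<1$ and $\|\theta\|\ge\|v(s^\pi)\|/4$. Multiplying the inequalities \eqref{above} gives, for every Borel set $F\subseteq\RR^n$,
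\begin{align}\label{change}
    \PP(\zeta\in F\cap F_\pi)\le w_\pi\,\PP_{\Pi_\pi}(\theta+\zeta\in F).
\end{align}
Let $\Pi=\Lambda^{-1}\sum_\pi w_\pi\Pi_\pi$. Given $\tilde\mu$ and $r>0$, take $F=\{y:\|\tilde\mu(y)\|\le r\}$. The empty pattern has weight one and prior $\delta_0$; under it, an observation outside $F$ means an error larger than $r$. Under a pattern with $\|v(s^\pi)\|>8r$ we have $\|\theta\|>2r$, so an observation inside $F$ means an error larger than $r$. By \eqref{change},
\begin{align*}
    \PP(V>8r)\le\PP(\zeta\notin F)+\sum_{\pi:\,\|v(s^\pi)\|>8r}\PP(\zeta\in F\cap F_\pi)
    \le\Lambda\,\PP_\Pi\big(\|\tilde\mu(\theta+\zeta)-\theta\|>r\big),
\end{align*}
as required.

\medskip\noindent\textbf{Step 5: conclusion.}
Let $S$ attain $W_{1/64}(\zeta)$, with $\zeta_i\ne0$ for $i\in S$. Each $i\in S$ has a level $j(i)\ge7$ with $\zeta_i\in I_{j(i)}$. We split $S$ into three parts.

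If $(i,j(i))$ is not quiet, then $|\zeta_i|\le2t_{j(i)}<8a_i$. These coordinates contribute at most $8\rho_1$ to $\|\zeta_S\|$.

Let $s$ be the profile of the levels of the other coordinates, so that $\|v(s)\|_K\le\|\zeta_S\|_K\le1/64$. Those at levels with $s_j>\tau_j$ form a pattern $\pi$ with $\zeta\in F_\pi$. They contribute at most $2V$.

What is left has profile $s_j'=s_j\mathbf 1\{s_j\le\tau_j\}$, which vanishes for $j<j_0$, and contributes at most $2\|v(s')\|$. The profile $k_j=s_j'\wedge\lfloor m_j\rfloor$ is feasible for $\rho_2$, and $s_j'\le100k_j+100+j-j_0$ for $j\ge j_0$. By Lemma \ref{lem:profile}(i), $\|v(s')\|\le100\rho_2+202t_{j_0}$.

Altogether,
\begin{align*}
    W_{1/64}(\zeta)\le8\rho_1+2V+200\rho_2+404t_{j_0},
\end{align*}
and each of the four terms is unavoidable.
\end{proof}

\subsection{Proof of the Main Result}

The following lemma combines the upper and lower bounds. It lets the true noise $\xi$ differ from the noise $\zeta$ of the benchmark.

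\begin{lemma}[Comparison]\label{lem:compare}
Let $\zeta$ and $a_i$ be as in Section \ref{sec:lower}. Suppose that $(\xi_i,X_i)$, $i\in[n]$, are independent pairs such that
\begin{enumerate}
\item[(C1)] $\PP(X_i\in F)\le2\PP(\zeta_i\in F)$ for all Borel sets $F\not\ni0$;
\item[(C2)] almost surely, $|\xi_i|\le8a_i$ or $|X_i|/8\le|\xi_i|\le8|X_i|$.
\end{enumerate}
Then $\sup_{\mu\in K}\EE\,\ell(\|\widehat\mu(\mu+\xi)-\mu\|/C)\le C\,\cR_\ell(\zeta)$ for every nondecreasing $\ell\ge0$, where $C$ depends only on $b$.
\end{lemma}

\begin{proof}
Fix $\mu\in K$ and let $R=\{i:|\xi_i|\le8a_i\}$. Splitting the coordinates along $R$ gives
\begin{align*}
    \big\||\mu|\wedge|\xi|\big\|\le8\rho_1+8\big\||\mu|\wedge|X|\big\|.
\end{align*}
If $\xi_S\in15bK$, then $\xi_{S\cap R}/(15b)$ is feasible for $\rho_1$, and $X_{S\setminus R}\in120bK$. Hence
\begin{align*}
    W_{15b}(\xi)\le15b\rho_1+8W_{120b}(X).
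\end{align*}
By (C1), Lemma \ref{lem:thin} with $M=2$ compares $\||\mu|\wedge|X|\|$ with $\||\mu|\wedge|\zeta|\|$, and $W_{120b}(X)$ with $W_{120b}(\zeta)$. Lemmas \ref{lem:det}, \ref{lem:mask} and \ref{lem:imitate} now show that $\Delta:=\|\widehat\mu(\mu+\xi)-\mu\|$ is $C$-unavoidable, for some $C=C(b)\ge1$ and some prior $\Pi$.

Let $\tilde\mu$ be any estimator, and let $\tilde\Delta=\|\tilde\mu(\theta+\zeta)-\theta\|$ with $\theta\sim\Pi$. Taking monotone limits in \eqref{unavoidable}, we have $\PP(\Delta/C\in I)\le C\PP(\tilde\Delta\in I)$ for every open or closed half-line $I\subseteq[0,\infty)$. Each set $\{x:\ell(x)>y\}$ is such a half-line or is empty. Integrating over $y>0$ gives
\begin{align*}
    \EE\,\ell(\Delta/C)\le C\,\EE\,\ell(\tilde\Delta)\le C\sup_{\mu'\in K}\EE\,\ell\big(\|\tilde\mu(\mu'+\zeta)-\mu'\|\big).
\end{align*}
It remains to take the infimum over $\tilde\mu$ and the supremum over $\mu$.
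\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $c_i$ be a mode of $\xi_i$, taken to be zero if zero is a mode. Set $X=\zeta=\xi-c$. A fixed translation of the noise does not affect \eqref{benchmark}, so $\cR_\ell(\zeta)=\cR_\ell(\xi)$. If $c_i\ne0$, then $-c_i$ is a median of $\zeta_i$, so $\PP(|\zeta_i|\ge|c_i|)\ge1/2$. Thus $|c_i|\le a_i$ in all cases. If $|\zeta_i|\le2a_i$ then $|\xi_i|\le3a_i$, and otherwise $\frac12|\zeta_i|\le|\xi_i|\le\frac32|\zeta_i|$. Hence Lemma \ref{lem:compare} applies.

(b) Let $\zeta\sim N(0,\sigma^2I)$, for which $a_i>\sigma/2$. Put $X_i=0$ when $|\xi_i|\le4\sigma$. When $2^{l+2}\sigma<|\xi_i|\le2^{l+3}\sigma$ for an integer $l\ge0$, draw $X_i$ from $N(0,\sigma^2)$ conditioned on $(2^l\sigma,2^{l+1}\sigma]$. Then (C2) holds. So does (C1), because
\begin{align*}
    \PP(|\xi_i|>2^{l+2}\sigma)\le2e^{-8\cdot4^l}\le(2\pi)^{-1/2}e^{-2\cdot4^l}\le\PP(2^l\sigma<\zeta_i\le2^{l+1}\sigma).
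\end{align*}
Lemma \ref{lem:compare} gives the first claim. For the Euclidean norm and $\ell(x)=x^2$, we have $\cR_\ell(\zeta)\lesssim\eta^{*2}\wedge d^2$ by the theorem of \cite{neykov23} quoted with \eqref{critical}. The estimator $Y$ shows that $\cR_\ell(\zeta)\le n\sigma^2$. Enlarging $C$ gives the second claim.
\end{proof}

The proof also identifies the benchmark.

\begin{corollary}\label{cor:rate}
Let the $\xi_i$ be independent and unimodal about zero. Uniformly in $q\ge1$,
\begin{align*}
    \inf_{\tilde\mu}\sup_{\mu\in K}\big(\EE\|\tilde\mu-\mu\|^q\big)^{1/q}
    \asymp\sup_{\mu\in K}\Big(\EE\big\||\mu|\wedge|\xi|\big\|^q\Big)^{1/q}+\big(\EE W_1(\xi)^q\big)^{1/q}.
\end{align*}
\end{corollary}

\begin{proof}
If $\PP(X>Cr)\le C\PP(Z>r)$ for all $r>0$, with $X,Z\ge0$ and $C\ge1$, then $(\EE X^q)^{1/q}\le C^2(\EE Z^q)^{1/q}$. The lower bound therefore follows from Lemmas \ref{lem:mask} and \ref{lem:imitate}. The upper bound follows from Lemma \ref{lem:det} with $b=2$, inequality \eqref{scaling}, and $W_{1/64}\le W_1$.
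\end{proof}

\begin{remark}[Heteroscedastic Cauchy noise]
Let $\xi_i$ be centered Cauchy with scale $\sigma_i$, and let $B_1\subseteq K\subseteq B_2$. Then the minimax squared Euclidean risk is of order $1\wedge\sum_i\sigma_i$, whatever the shape of $K$. Indeed, for $q=2$ the squares of both terms in Corollary \ref{cor:rate} are at most $1\wedge\sum_i\EE(1\wedge\xi_i^2)\lesssim1\wedge\sum_i\sigma_i$. If some $\sigma_i\ge1$, the first term is bounded below by a constant, as $\mu=e_i$ shows. Otherwise $\PP(1/2\le|\xi_i|\le1)\gtrsim\sigma_i$ for all $i$, and so $\EE W_1(\xi)^2\gtrsim1\wedge\sum_i\sigma_i$.
\end{remark}

\begin{remark}[Sparse projections can lose a factor of $n$]\label{rem:gap}
Let $n\ge2$ and $K=B_1$, use squared Euclidean loss, and take the bounded symmetric unimodal noise
\begin{align*}
    \xi_i\sim(1-\tfrac1n)\delta_0+\tfrac1n\Unif[-4n,4n].
\end{align*}
Then $\EE\||\mu|\wedge|\xi|\|_2^2\le1/n$ for $\mu\in K$, and $\EE W_1(\xi)^2\le\sum_i\PP(0<|\xi_i|\le1)=1/(4n)$. So $\widehat\mu$ has risk $O(1/n)$.

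The estimator of \cite{neykov26}, in its exact form, projects the $s$ largest observations onto $K$ for a data-driven $s$. Let $\mu=e_1$. With probability at least $\frac12(1-e^{-3/8})$ we have $Y_1=1$ and $\|Y\|_\infty\ge2$. On this event the projection is, for every $s\ge1$, a soft thresholding at a level of at least $\|Y\|_\infty-1\ge1$. Its first coordinate is therefore zero, as it is for $s=0$. Hence every rule for choosing $s$ has risk bounded below by a universal constant. This includes least squares, which is the case $s=n$.
\end{remark}

\section{Arbitrary Independent Noise}\label{sec:general}

Theorem \ref{thm:main}(a) cannot hold for all noise distributions, for any estimator. Take $n=1$, $K=[-1,1]$, and $\xi$ uniform on $\{-a,a\}$ with $a\in\{2,3\}$. If $a$ is known, the sign of $Y$ reveals $\xi$, so the minimax squared error is zero. But $Y=5/2$ has probability $1/2$ both for $(a,\mu)=(2,1/2)$ and for $(a,\mu)=(3,-1/2)$. No single estimator has zero risk for both laws.

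Without unimodality, $\widehat\mu$ remains optimal over every class of distributions that bounds the noise only from above. Call a class $\mathcal P$ of product laws on $\RR^n$ \emph{closed under shrinking} if, whenever it contains the law of $\xi$, it contains the law of $(s_i\xi_i)_{i\in[n]}$ for every $s\in[0,1]^n$. Examples are classes defined by upper bounds on absolute moments, Orlicz norms or tail probabilities of the coordinates, with or without symmetry or a zero mean.

\begin{theorem}\label{thm:class}
There is a constant $C$, depending only on $b$, such that for every class $\mathcal P$ closed under shrinking and every nondecreasing $\ell\ge0$,
\begin{align*}
    \sup_{P\in\mathcal P}\sup_{\mu\in K}\EE_{P,\mu}\,\ell\big(\|\widehat\mu-\mu\|/C\big)
    \le C\inf_{\tilde\mu}\sup_{P\in\mathcal P}\sup_{\mu\in K}\EE_{P,\mu}\,\ell\big(\|\tilde\mu-\mu\|\big).
\end{align*}
\end{theorem}

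\begin{proof}
Let $\xi\sim P\in\mathcal P$. Take $U_i\sim\Unif[0,1]$ and $U_i'\sim\Unif[1/2,1]$, independent of each other and of $\xi$, and put $\zeta_i=U_i\xi_i$ and $X_i=U_i'\xi_i$. The law of $\zeta_i$ is a mixture of $\delta_0$ and of uniform laws on intervals with an endpoint at zero. It is therefore unimodal about zero; this is the easy half of Khinchine's representation theorem. Conditions (C1) and (C2) hold because the density of $U_i'$ is at most twice that of $U_i$, and $|X_i|\le|\xi_i|\le2|X_i|$. Lemma \ref{lem:compare} gives
\begin{align*}
    \sup_{\mu\in K}\EE_{P,\mu}\,\ell\big(\|\widehat\mu-\mu\|/C\big)\le C\,\cR_\ell(\zeta).
\end{align*}
Given $U$, the law of $\zeta$ lies in $\mathcal P$. So the risk of any estimator under $\zeta$ is at most its largest risk over $\mathcal P$, and the result follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

Over a symmetric norm ball, knowing the distributions of independent, centered unimodal noise variables is worth no more than a constant factor, where centering is by the mode or the median. This is true for every symmetric norm loss and at every confidence level, and it is achieved by a rule that decides which observations to keep from a histogram of $|Y_1|,\ldots,|Y_n|$ with $O(\log n)$ bins. In particular, the question in \cite{neykov26} about an unknown noise level has a positive answer, with no logarithmic loss.

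The rule is not a thresholding rule: it may discard large observations while keeping smaller ones. Remark \ref{rem:gap} shows why this freedom helps when the noise produces occasional outliers. The analysis also differs from that of \cite{neykov26}, which passes through the entropy estimates of Edmunds and Netrusov. Euclidean entropy does not describe the minimax risk for a general noise law, so we build the priors of the lower bound from the noise densities themselves.

Our results have limitations. The constants are large, and we have not tried to optimize them. The estimator depends on the loss norm, and it takes values in $(6b+3)K$ rather than in $K$. Lemma \ref{lem:det} holds under arbitrary dependence, but the lower bounds use independence throughout. It would be interesting to know for which dependent noise distributions a statement like Theorem \ref{thm:main}(a) remains true.

\appendix

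\section{Supplemental Proofs}

\begin{proof}[Proof of Lemma \ref{lem:profile}]
(i) For each $j$, divide the entries of $v(k)$ equal to $b^{-j}$ into $M$ groups of size at most $k_j'$ and a remainder of size at most $h_j$. Taking one group from each level gives a vector that is dominated by a permutation of $v(k')$. There are $M$ such vectors, and the remainders have total $\ell_1$ norm at most $\sum_jh_jb^{-j}$. The triangle inequality gives the claim.

(ii) Round each nonzero $k_j$ down to a power of $b$, obtaining $\bar k$. By (i), $\|v(k)\|_\circ\le b\|v(\bar k)\|_\circ$. Call $j$ a record if $\bar k_j$ is positive and larger than all earlier terms. Let $k_j'=\bar k_j$ at records and $k_j'=0$ elsewhere, so that $k'\le k$ is lacunary. Every $j$ with $\bar k_j>0$ has a last record $r(j)\le j$, and $\bar k_j\le k'_{r(j)}$. For fixed $h\ge0$, the levels with $j-r(j)=h$ have distinct values of $r(j)$. The entries of $v(\bar k)$ at these levels thus form a vector dominated by a permutation of $b^{-h}v(k')$. Summing over $h$ gives $\|v(\bar k)\|_\circ\le2\|v(k')\|_\circ$.

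(iii) Such a profile is determined by its support, which is a subset of $[J]$, together with its set of nonzero values, which is a subset of $\{1,b,\ldots,b^J\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Let $\Phi=\|\cdot\|$ in case (i) and $\Phi=W_\lambda$ in case (ii). Give the indices independent uniform colors in $[M]$, independently of $X$, and let $X^{(c)}$ be the restriction of $X$ to color $c$. Then $\Phi(X)\le\sum_c\Phi(X^{(c)})$. For $W_\lambda$ this holds because $X_S\in\lambda K$ implies $X^{(c)}_S\in\lambda K$. The vectors $X^{(c)}$ have a common law, so
\begin{align*}
    \PP(\Phi(X)>Mr)\le M\,\PP(\Phi(X^{(1)})>r).
\end{align*}
The coordinates of $X^{(1)}$ are independent, and it suffices to couple them with those of $Z$ so that $\Phi(X^{(1)})\le\Phi(Z)$.

In case (i), $\PP(|X_i^{(1)}|>h)\le\PP(|Z_i|>h)$ for all $h>0$, so the quantile coupling gives $|X^{(1)}|\le|Z|$. In case (ii), the law of $X_i^{(1)}$ on $\RR\setminus\{0\}$ has a density $\varphi_i\le1$ with respect to the law of $Z_i$. Keep a nonzero $Z_i$ with probability $\varphi_i(Z_i)$ and otherwise replace it by zero, independently over $i$. The resulting vector has the law of $X^{(1)}$, and setting coordinates to zero cannot increase $W_\lambda$.
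\end{proof}

\end{document}
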